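# Round-Optimal Coordinate-Wise Median Agreement with Quadratic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized federated learning, clients must agree on an aggregated gradient without a server. Cambus, Melnyk, Milentijević and Schmid solve this task for the coordinate-wise median with $t<n/3$ Byzantine clients. Their algorithm satisfies box validity and takes $O(L)$ rounds of reliable broadcast, where $L\approx\log(D/\varepsilon)$, $D$ is the diameter of the honest inputs and $\varepsilon$ is the target accuracy. Known algorithms with $O(L/\log L)$ rounds at this resilience have communication at least cubic in $n$. We show that optimal resilience, optimal round complexity and quadratic communication can be achieved together. Our deterministic algorithm takes
$$O\big(\min\{t+1,\ \lceil L/\log(Ln/t)\rceil\}\big)$$
rounds, which is optimal up to a constant factor for all $1\le t<n/3$. Over the whole execution, a client sends each other client three vectors and $O(L)$ further bits per coordinate. The algorithm needs no broadcast primitive, no signatures and no knowledge of $D$. Its outputs have optimal rank distance from the honest coordinate-wise median.

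**CCS Concepts:** Computing methodologies → Distributed algorithms.

**Keywords:** federated learning, Byzantine failures, approximate agreement, coordinate-wise median, communication complexity

## 1 Introduction

Federated learning lets many clients train one model while their data stays where it was collected. Without a server, the clients have to combine their gradients themselves in every training step. Collaborative learning [11] asks only that they obtain nearly the same aggregate, which can take far fewer rounds than exact agreement.

Byzantine clients make this step expensive, because they can report different gradients to different peers. Cambus et al. [6, Theorem 4.7] handle $t<n/3$ such clients with their Hyperbox algorithm for the coordinate-wise median. It halves the disagreement in each round and stays in the box spanned by the honest inputs. Faster convergence is possible if inconsistent clients are detected and then ignored [3, 12]. However, these methods cross-check every sender between every pair of clients, at a cost of at least $n^3$.

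In this work, we obtain the faster convergence at quadratic cost. Each iteration checks only a small set of senders, and each check is routed through a committee. After three initial rounds, clients transmit only a few digits of each number. This gives $O(L/\log L)$ rounds with messages of $O(\log L)$ bits per coordinate (Theorem 4.7). We then extend the algorithm so that its round complexity is optimal for every $n$ and $t$ (Theorem 4.9). For $d$-dimensional inputs with $\ell$-bit coordinates, the honest clients send $O(n^2d(\ell+L))$ bits in total. Unless $\varepsilon$ is finer than the resolution of the inputs, the entire agreement thus costs a constant multiple of one all-to-all exchange of gradients.

## 2 Related work

Yin et al. [23] analyze the coordinate-wise median for learning with a trusted server. El-Mhamdi et al. [11] connect decentralized learning to agreement. Cambus et al. [6] study the median in both settings. Recent algorithms for convex validity [18] and ball validity [20] likewise contract by a constant factor per round.

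Approximate agreement is due to Dolev et al. [8]. Fekete [12] proves a lower bound on the convergence rate and matches it asymptotically for $t<n/4$ with exponential communication. The closest work to ours is that of Ben-Or, Dolev and Hoch [3], who tolerate $t<n/3$ by running $n$ gradecasts [13] per iteration. Fuchs et al. [15] extend their analysis to every $\varepsilon$. Coded gradecast [1] lowers the cost for long vectors, but leaves a cubic term. Exact agreement can be communication-efficient for long inputs [10], but deterministic algorithms need $t+1$ rounds [14].

Mizrahi Erbes and Wattenhofer [21] achieve quadratic communication even under asynchrony, with a number of rounds logarithmic in the input magnitude. They ask whether quadratic communication permits $O(\log(D/\varepsilon))$ rounds for the actual honest diameter $D$ and $t<n/3$, even in a synchronous network. Theorem 4.7 answers the synchronous question with a smaller round bound.

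The table compares the bounds for $t=\Theta(n)$, $\ell$-bit integer coordinates and $\varepsilon=1$. We charge earlier algorithms $O(\ell)$ bits per real number, and charge [6] only $n$ messages per reliable broadcast.

| Algorithm | Rounds | Total bits |
|---|---|---|
| Hyperbox [6]; Dolev et al. [8] | $O(\ell)$ | $O(n^2d\ell^2)$ |
| [21] (asynchronous) | $O(\ell)$ | $O(n^2d\ell\log\ell)$ |
| Ben-Or et al. [3] | $O(\ell/\log\ell)$ | $O(n^3d\ell^2/\log\ell)$ |
| [3] with the gradecast of [1] | $O(\ell/\log\ell)$ | $O((n^2d\ell+n^3\log n)\,\ell/\log\ell)$ |
| **Theorem 4.7** | $O(\ell/\log\ell)$ | $O(n^2d\ell)$ |

Several of our ingredients are known. Ignoring detected senders comes from [3, 12], and committees that mostly have an honest majority from [5, 16]. Median validity, and exchanging bounds to limit the effect of a bad proposal, come from [19, 22]. Sending a number modulo a distance bound is a quantization technique of [7, 17]. Section 4.4 uses trimmed averaging [8] and the king method [4]. Our contribution is a form of fault detection with constant load per link, and an iteration that runs it on short messages while preserving validity exactly.

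## 3 Preliminaries

### 3.1 Distributed machine learning

We consider one aggregation step among clients $1,\dots,n$, each holding a gradient in $\mathbb R^d$. They communicate in synchronous rounds over authenticated point-to-point links. An unknown set of $f\le t$ clients is Byzantine, where $1\le t<n/3$. These clients have full information and unlimited computing power. The others are honest, and we count only their communication. Sending to all includes sending to oneself. A missing or malformed message is read as the value $0$.

As in the convergence analysis of [6], distances are measured in the maximum norm. For Euclidean agreement, replace $\varepsilon$ by $\varepsilon/\sqrt d$. Let $D$ be the diameter of the honest inputs and put
$$L=\lceil\log(4+D/\varepsilon)\rceil .$$
Logarithms are binary. The clients know $n$, $t$ and $\varepsilon$, but not $D$.

The *span* of a set of numbers is the smallest interval containing it. For an interval $X$, we write $|X|$ for its length and $X^{+\delta}$ for the set of points within distance $\delta$ of $X$.

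**Aggregation rules.** We write $\operatorname{med}(a,b,c)$ for the median of three numbers. The trimmed mean $\mathrm{TM}_\tau$ of $m>2\tau$ numbers discards the $\tau$ smallest and the $\tau$ largest and averages the rest. We need the following variant of an estimate in [3].

**Lemma 3.1.** *Suppose two lists of length $m>2\tau$ each have at most $\tau$ entries outside a closed interval $W$, and differ by at most $\delta$ in all but $b$ positions. Then their trimmed means lie in $W$ and differ by at most $\delta+b|W|/(m-2\tau)$.*

*Proof.* All retained entries lie in $W$. Projecting every entry onto $W$ preserves the order, so it changes neither trimmed mean. It also increases no difference. We may thus assume that all entries are in $W$.

Raising one entry by $\lambda$ lowers no order statistic and raises their sum by $\lambda$. It therefore changes the trimmed mean by at most $\lambda/(m-2\tau)$. Making the $b$ exceptional positions equal costs at most $b|W|/(m-2\tau)$. Afterwards, corresponding entries differ by at most $\delta$, and so do corresponding order statistics. □

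### 3.2 Multidimensional approximate agreement

An algorithm solves approximate agreement if every honest client decides on a vector and halts, any two honest decisions are within distance $\varepsilon$, and a validity condition holds. *Strong validity* requires that a common honest input is also the decision. *Box validity* requires that each coordinate of a decision lies in the span of the honest inputs in that coordinate.

We use a stronger condition, following [19, 22]. In a fixed coordinate, let $h_1\le\dots\le h_{n-f}$ be the honest inputs, and put $h_{j+1/2}=(h_j+h_{j+1})/2$. The honest median is $h_\rho$, where $\rho=(n-f+1)/2$.

**Definition 3.2 (Median validity).** Every coordinate of every honest decision lies in the corresponding interval $[h_{\rho-f/2},\,h_{\rho+f/2}]$.

Median validity implies box validity. For $f=0$, it forces every decision to equal the coordinate-wise median.

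**Lemma 3.3.** *The median of the honest inputs together with $f$ arbitrary numbers lies in $[h_{\rho-f/2},h_{\rho+f/2}]$.*

*Proof.* For $f<j\le n-f$, the $j$-th smallest of the $n$ numbers lies in $[h_{j-f},h_j]$. Average these bounds for $j=\lfloor(n+1)/2\rfloor$ and $j=\lceil(n+1)/2\rceil$. □

## 4 Median agreement: algorithms and analysis

The clients run one independent copy of the algorithm per coordinate, in parallel. We describe a single copy and measure all numbers in units of $\varepsilon$, so that $\varepsilon=1$.

### 4.1 Brackets

Our messages will contain rounded numbers. We call transmissions *$\eta$-accurate on an interval $I$* if every $w\in I$ sent between honest clients is received as some $w'\in I$ with $|w-w'|\le\eta$. Exact transmissions are $0$-accurate on $\mathbb R$.

In a *direct* Exchange, every client sends a number to all. It returns the $(t+1)$-th smallest and the $(t+1)$-th largest of the $n$ numbers it receives.

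A *committee* is a multiset of clients. It is *good* if honest clients hold more than half of its seats, and *bad* otherwise. In an Exchange *through* a committee, the clients send their numbers only to the members. Each member computes the same two order statistics and sends them to all. For each statistic, a client returns the lower median of the reports, counted with multiplicity.

**Algorithm 1** Bracket$(u_i)$ for client $i$, direct or through a committee

1. $(a_i,B_i)\gets\mathrm{Exchange}(u_i)$
2. $(A_i,y_i)\gets\mathrm{Exchange}(a_i)$
3. **return** $(A_i,y_i,B_i)$

Up to rounding errors, each client obtains a new value and two bounds that enclose the new values of *all* honest clients.

**Lemma 4.1.** *Run Algorithm 1 directly or through a good committee. Suppose that the honest inputs have span $U\subseteq I$ and that transmissions are $\eta$-accurate on $I$. Let $Y$ be the span of the honest $y_j$. For every honest $i$:*

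1. *$A_i,y_i,B_i\in I\cap U^{+4\eta}$.*
2. *$Y\subseteq[A_i-6\eta,\,B_i+6\eta]$.*
3. *For every $w$, we have $\operatorname{med}(A_i,w,B_i)\in I$. If $w$ is within $\delta\ge6\eta$ of a point $c\in Y$, then so is $\operatorname{med}(A_i,w,B_i)$.*

*Proof.* Let $\mu$ be the $(t+1)$-th smallest honest input. We first show that the results of an Exchange satisfy
$$a_i,B_i\in I\cap U^{+2\eta},\qquad a_i\le\mu+2\eta,\qquad B_i\ge\mu-2\eta. \tag{1}$$
There are at least $2t+1$ honest inputs. Hence at least $t+1$ of them are at most $\mu$, and at least $t+1$ are at least $\mu$. The lower statistic of an honest receiver is therefore at most $\mu+\eta$, and its upper statistic is at least $\mu-\eta$. Each statistic has at least $t+1$ received values weakly on either side, so it lies between two values received from honest clients. This proves (1) for a direct Exchange, even with $\eta$ in place of $2\eta$. In a good committee, the lower median lies between two reports of honest members. These reports remain in $I$ and incur one more error of at most $\eta$, which gives (1).

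Applying (1) to both Exchanges proves part 1. Let $\mu'$ be the $(t+1)$-th smallest honest $a_j$. For honest $i$ and $j$,
$$A_i\le\mu'+2\eta\le y_j+4\eta,\qquad y_j\le\max_{p\text{ honest}}a_p+2\eta\le\mu+4\eta\le B_i+6\eta .$$
This proves part 2.

The median in part 3 lies between $A_i$ and $B_i$, hence in $I$. By part 2, both $A_i$ and $w$ are at most $c+\delta$, and both $B_i$ and $w$ are at least $c-\delta$. The median satisfies both bounds. □

### 4.2 Iterations with short messages

Each honest client keeps a value $x_i$ and an integer *exponent* $s_i\ge0$. Let $I$ be the span of the honest values and $S$ the largest honest exponent, both taken at the start of an iteration. We maintain the invariant
$$|I|\le2^{s_i}\quad\text{for every honest }i,\qquad S\le L. \tag{2}$$
The goal is to reduce $S$ to $0$. Each iteration has a common integer *precision* $\kappa\ge1$. Define
$$\theta(s)=2^{\max\{s-\kappa,\,-7\}} .$$

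**Definition 4.2 (Short message).** To send a number $w$, client $i$ puts $\theta=\theta(s_i)$ and $Q=2^{s_i}/\theta$, and sends $s_i$ and $\lfloor w/\theta\rfloor\bmod 4Q$. The receiver $j$ takes an integer $q$ with this residue that is closest to $\lfloor x_j/\theta\rfloor$. It reads the message as the point of $[q\theta,(q+1)\theta]$ closest to $x_j$.

**Lemma 4.3.** *Under (2), short messages of honest clients have $O(\log L+\min\{\kappa,L\})$ bits. They are $\eta$-accurate on $I$ for $\eta=\max_{i\text{ honest}}\theta(s_i)$.*

*Proof.* The length follows from $Q=2^{\min\{\kappa,s_i+7\}}$. If $w\in I$, then $|w-x_j|\le Q\theta$. So $\lfloor w/\theta\rfloor$ is within $Q$ of $\lfloor x_j/\theta\rfloor$, whereas every other integer with the same residue is at distance at least $3Q$. The receiver thus finds a cell of length $\theta$ containing $w$. The point it chooses lies between $x_j$ and $w$, and therefore in $I$. □

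Algorithm 2 describes one iteration. It calls a *proposal rule*, which may be any subroutine with a fixed number of rounds that gives each client a real number. Exponents and bits are sent exactly. All other numbers are sent as short messages.

**Algorithm 2** One iteration with precision $\kappa$, for client $i$

1. $(\cdot,s_i,\bar s_i)\gets\mathrm{Bracket}(s_i)$
2. **if** $s_i=0$ and $i$ is undecided **then** decide $x_i$
3. **if** $\bar s_i=0$ **then** halt **else** $\eta_i\gets\theta(\bar s_i)$
4. $(A_i,y_i,B_i)\gets\mathrm{Bracket}(x_i)$
5. obtain $w_i$ from the proposal rule
6. $(A_i',x_i',B_i')\gets\mathrm{Bracket}(\operatorname{med}(A_i,w_i,B_i))$
7. $x_i\gets x_i'$ and $s_i\gets\min\{s_i,\ \lceil\log\max\{1,\,B_i'-A_i'+12\eta_i\}\rceil\}$

All three Brackets are direct. By Lemma 4.1, line 1 keeps the honest exponents within their previous span, so it preserves (2). It also ensures $s_j\le\bar s_i\le S$ for all honest $i,j$. Let $\eta$ be the accuracy in Lemma 4.3 for the exponents after line 1, and put $\bar\eta=\theta(S)$. Then
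$$\eta\le\eta_i\le\bar\eta,\qquad |I|\le2^\kappa\bar\eta. \tag{3}$$

From now on, $Y$ is the span of the honest $y_i$ in line 4. We call the iteration *successful* if there is a point $c\in Y$ with $|w_i-c|\le52\bar\eta$ for every honest $i$.

**Lemma 4.4.** *Suppose (2) holds and no honest client halts in or before an iteration. Then the new honest values lie in $I$, invariant (2) is preserved, and $S$ does not increase. If the iteration is successful, every new honest exponent is at most $\max\{0,S-\kappa+7\}$.*

*Proof.* By Lemma 4.1, the inputs and outputs of line 6 lie in $I$. For every honest $i$, the new values span a length of at most $B_i'-A_i'+12\eta$, and $\eta\le\eta_i$. Both terms of the minimum in line 7 are therefore valid exponents, and the minimum cannot increase $S$.

In a successful iteration, Lemma 4.1(3) places the inputs of line 6 within $52\bar\eta$ of $c$. Hence $A_i'$ and $B_i'$ are within $56\bar\eta$ of $c$, and
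$$B_i'-A_i'+12\eta_i\le124\bar\eta<2^7\bar\eta=2^{\max\{0,\,S-\kappa+7\}}. \qquad\square$$

**Lemma 4.5.** *Run a sequence of iterations from a state satisfying (2). All honest decisions lie in the initial span and are within distance $1$ of each other. If $S=0$ at the start of an iteration, or an honest client halts in it, then all honest clients have decided and halted by the end of the next iteration.*

*Proof.* Consider the first iteration in which an honest client $i$ halts. All honest clients take part in its line 1, so $s_j\le\bar s_i=0$ for all honest $j$. They have thus all decided by line 2. Their exponents remain $0$, and the silence of a halted client is also read as $0$. In the next iteration, every remaining honest client obtains $\bar s_j=0$ and halts. Likewise, if $S=0$ at the start of an iteration, all honest clients halt in it.

It follows that Lemma 4.4 applies to every iteration completed before an honest decision. When the first honest client decides, its exponent is $0$, so the current span has length at most $1$. This span lies in the initial span and contains all honest decisions. □

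### 4.3 Decentralized algorithm

An unsuccessful iteration loses no progress. It therefore suffices to make a constant fraction of the iterations successful, with precision $\kappa=\Theta(\log L)$.

We assign a committee $C_z$ to each client $z$, and call $z$ *clean* if it is honest and $C_z$ is good. We then partition the clients into *panels*, each of which supplies the senders of one iteration. Put $K=2^\kappa$. A panel of size $m$ is *good* if at most $2m/5$ of its clients are not clean and at most $m/K$ have a bad committee.

We use the following case of Alon's theorem [2, Theorem 1.3]. There is a constant $n_0\ge2$ such that, for every $n\ge n_0$, one can construct in deterministic polynomial time a $16$-regular graph on $n$ vertices whose nontrivial eigenvalues have absolute value at most $8$.

**Lemma 4.6.** *For every $n$ and $\kappa\ge14$, one can construct committees and a partition into $P\le n_0256^\kappa$ nonempty panels such that:*

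1. *Different clients in the same panel have disjoint committees.*
2. *For every set of fewer than $n/3$ Byzantine clients, at least $P/20$ panels are good.*

*Proof.* For $n<n_0$, let each committee consist of all clients, and use singleton panels. Every honest client then forms a good panel.

For $n\ge n_0$, let $H$ be the adjacency matrix of the above graph. Give client $a$ exactly $(H^\kappa)_{z,a}$ seats in $C_z$. Each committee has $k=16^\kappa$ seats. By symmetry, each client belongs to at most $k$ committees, so each committee meets fewer than $k^2$ others. Greedily color the clients with at most $k^2$ colors so that clients of the same color have disjoint committees.

Put $M=\lceil n/k^2\rceil$, and split each color class into panels of size $M$ and at most one smaller panel. This gives part 1, and $P\le n/M+k^2\le2k^2\le n_0256^\kappa$. We also have $PM\le3n$. Indeed, if $M=1$ then $PM=n$. Otherwise $k^2<n$, and $PM\le n+k^2M\le2n+k^2$.

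Let $\chi$ be the indicator vector of the Byzantine clients. Their share of the seats in $C_z$ is entry $z$ of $(H/16)^\kappa\chi$. The eigenvalue bound gives
$$\Big\|(H/16)^\kappa\chi-\tfrac fn\mathbf 1\Big\|_2^2\le K^{-2}\Big\|\chi-\tfrac fn\mathbf 1\Big\|_2^2\le\frac{n}{4K^2}.$$
Every bad committee contributes more than $(1/2-1/3)^2=1/36$ to the left side. So at most $9n/K^2\le n/(100K)$ committees are bad, and fewer than $0.334n$ clients are not clean.

The panels that violate the first condition for being good contain fewer than $\frac52\cdot0.334n=0.835n$ clients. Those that violate the second contain at most $0.01n$ clients. Good panels thus contain at least $0.15n$ clients, and there are at least $0.15n/M\ge P/20$ of them. □

Algorithm 3 is our proposal rule. Client $i$ keeps a *distrust bit* $b_{i,z}$ for every sender $z$. The committee members compute their order statistics over all $n$ clients. This is why a committee needs only an honest majority, even when $n=3t+1$.

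**Algorithm 3** Proposal from a panel $Z$ of size $m$, for client $i$

1. **for each** $z\in Z$, run lines 2–6 in parallel
2. $z$ sends $y_z$ to all; $u_{i,z}\gets\operatorname{med}(A_i,\text{ value received from }z,\ B_i)$
3. $(\alpha_{i,z},v_{i,z},\beta_{i,z})\gets\mathrm{Bracket}(u_{i,z})$ through $C_z$
4. $(\cdot,g_{i,z},\bar g_{i,z})\gets\mathrm{Bracket}(b_{i,z})$ through $C_z$
5. $e_{i,z}\gets v_{i,z}$ if $g_{i,z}=0$, and $e_{i,z}\gets0$ otherwise
6. **if** $\bar g_{i,z}=1$ or $\beta_{i,z}-\alpha_{i,z}>20\eta_i$ **then** $b_{i,z}\gets1$
7. **return** $w_i=\mathrm{TM}_{\lfloor2m/5\rfloor}\big((e_{i,z})_{z\in Z}\big)$

Since $D$ is unknown, the full algorithm works in epochs of increasing precision.

**Algorithm 4** Distributed median agreement for $t<n/3$, for client $i$

1. send the input to all, and let $\hat x_i$ be the median of the $n$ received values
2. $(A_i,x_i,B_i)\gets\mathrm{Bracket}(\hat x_i)$, with exact transmissions
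3. $s_i\gets\lceil\log\max\{1,B_i-A_i\}\rceil$
4. **for each** epoch $\kappa=14,15,\dots$, run lines 5–6
5. construct the committees and panels of Lemma 4.6, and set all $b_{i,z}\gets0$
6. run $R_\kappa=4n_0512^\kappa$ iterations of Algorithm 2 with precision $\kappa$, using Algorithm 3 on the panels in cyclic order

**Theorem 4.7.** *For $t<n/3$, Algorithm 4 solves approximate agreement with median validity in $O(L/\log L)$ rounds. A message in the first three rounds consists of one vector. Every later message has $O(d\log L)$ bits.*

To prove the theorem, we show that the adversary can spoil a good panel only by giving up some of its senders. We say that $z$ is *exposed* in an iteration if $b_{i,z}=1$ holds for all honest $i$ at its end, but not at its start. Distrust bits do not decrease within an epoch, so a sender is exposed at most once per epoch.

**Lemma 4.8.** *Suppose no honest client halts in or before an iteration. If the iteration uses a good panel of size $m$ and exposes at most $m/K$ senders, then it is successful.*

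*Proof.* First let $z$ be clean. Whenever its panel is used, Lemma 4.1(3) places every honest $u_{i,z}$ in $I$ and within $6\eta$ of $y_z$. So $\alpha_{i,z}$, $v_{i,z}$ and $\beta_{i,z}$ lie in $I$ and within $10\eta$ of $y_z$. In particular, $\beta_{i,z}-\alpha_{i,z}\le20\eta_i$. If all honest bits for $z$ are $0$, then line 4 of Algorithm 3 returns only zeros. By induction over the epoch, these bits remain $0$. Therefore
$$e_{i,z}\in W:=I\cap Y^{+10\eta}\qquad\text{for all honest }i\text{ and clean }z\in Z.$$
Each honest client thus has at most $\lfloor2m/5\rfloor$ entries outside $W$.

Next let $z\in Z$ be any sender, possibly Byzantine, that has a good committee and is not exposed in this iteration. All honest $u_{i,z}$ lie in $I$, so Lemma 4.1 applies to lines 3 and 4. There are two cases.

- All honest clients start with $b_{i,z}=1$. Then they all obtain $g_{i,z}=1$ and $e_{i,z}=0$.
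- Some honest client $i$ ends with $b_{i,z}=0$. Then $\bar g_{i,z}=0$ and $\beta_{i,z}-\alpha_{i,z}\le20\eta_i$. By Lemma 4.1(2), every honest $j$ has $g_{j,z}=0$ and $e_{j,z}=v_{j,z}\in[\alpha_{i,z}-6\eta,\beta_{i,z}+6\eta]$.

In both cases, the honest entries for $z$ differ by at most $32\bar\eta$. At most $2m/K$ senders have a bad committee or are exposed. By Lemma 3.1 and (3), all honest proposals lie in $W$, and any two differ by at most
$$32\bar\eta+\frac{(2m/K)\,|I|}{m/5}\le42\bar\eta .$$
Fix one honest proposal, and let $c$ be the point of $Y$ closest to it. Their distance is at most $10\eta$, so all honest proposals are within $52\bar\eta$ of $c$. □

*Proof of Theorem 4.7.* By Lemmas 3.3 and 4.1, the numbers $A_i,x_i,B_i$ in line 2 of Algorithm 4 lie in the interval of Definition 3.2. This interval has length at most $D$, and each $[A_i,B_i]$ contains all honest $x_j$. So (2) holds after line 3. Lemma 4.5 gives median validity and $\varepsilon$-agreement.

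Consider an epoch $\kappa$ that ends before any honest client halts. Each panel is used at least $R_\kappa/P-1$ times. A panel of size $m$ has at most $m$ exposures in the epoch, so fewer than $K$ of its uses expose more than $m/K$ senders. Since $R_\kappa\ge4KP$, Lemma 4.8 shows that each good panel yields at least
$$R_\kappa/P-1-K\ge R_\kappa/(2P)$$
successful iterations. By Lemma 4.6, the epoch has at least $R_\kappa/40$ successful iterations. Each of them lowers $S$ by at least $\kappa-7\ge\kappa/2$ or leaves $S=0$. Hence $S=0$ at the end of the epoch if $\kappa R_\kappa\ge80L$.

Let $\kappa^*\ge14$ be the least integer with this property. The numbers $\kappa R_\kappa$ start at an absolute constant and have bounded consecutive ratios. Thus $\kappa^*R_{\kappa^*}=\Theta(L)$ and $\kappa^*=\Theta(\log L)$. By Lemma 4.5, all honest clients decide and halt within
$$2+\sum_{\kappa=14}^{\kappa^*}R_\kappa=O(R_{\kappa^*})=O(L/\log L)$$
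iterations. Each iteration takes $11$ rounds: two for each direct Bracket and five for Algorithm 3.

The initialization takes three rounds, each with one number per coordinate and link. In a later round, every client serves on at most one committee of the current panel, by Lemma 4.6(1). A member needs the same messages however many seats it holds. Each link therefore carries a constant number of exponents, bits and short messages per coordinate. Since $\kappa=O(\log L)$, Lemma 4.3 bounds their length by $O(\log L)$. □

### 4.4 Optimal rounds for every number of failures

Fewer than $L/\log L$ rounds suffice when $t$ is much smaller than $n$, or when $L$ is much larger than $t\log t$. Two classical proposal rules cover these cases within the same communication bound. Put
$$T=\left\lceil\frac{L}{\log(Ln/t)}\right\rceil .$$

**Theorem 4.9.** *For all $1\le t<n/3$, there is a deterministic algorithm that solves approximate agreement with median validity in $O(\min\{t+1,T\})$ rounds, without knowing $D$. In total, each honest client sends each other client three vectors and $O(dL)$ further bits. If the input coordinates are $\ell$-bit fixed-point numbers, the honest clients send $O(n^2d(\ell+L))$ bits.*

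*Proof.* We modify Algorithm 4 in two steps.

*Averaging iterations.* After each panel iteration, insert an iteration with precision $\kappa_0=\lfloor\log(n/t)\rfloor$. In its proposal rule, every client sends $y_i$ to all and returns $\mathrm{TM}_t$ of the received values. By Lemma 3.1 and (3), the honest proposals lie in $I\cap Y^{+\eta}$ and differ by at most
$$2\eta+\frac{t\,|I|}{n-2t}\le2\bar\eta+\frac{3t}{n}\,2^{\kappa_0}\bar\eta\le5\bar\eta .$$
Until an honest client halts, every inserted iteration is therefore successful.

The inserted iterations neither increase $S$ nor change a distrust bit, so the bound $O(L/\log L)$ still holds. If $\kappa_0\ge14$, Lemmas 4.4 and 4.5 also give the bound $O(\lceil L/\kappa_0\rceil)$. As $\log(Ln/t)=\Theta(\max\{\log L,\kappa_0\})$, the algorithm halts within $O(T)$ rounds. By Lemma 4.3, a message after the initialization has $O(\min\{L,\log(Ln/t)\})$ bits per coordinate. This amounts to $O(L)$ bits per coordinate and link.

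*King iterations.* Clients that have not halted after $t$ iterations switch to the following procedure. They first agree on an exponent in phases $p=1,\dots,t+1$. In phase $p$, each client computes $(A_i,y_i,B_i)\gets\mathrm{Bracket}(s_i)$, client $p$ sends $y_p$ to all, and each client sets
$$s_i\gets\operatorname{med}(A_i,\text{ integer received from }p,\ B_i).$$
These transmissions are exact. By Lemma 4.1, each phase keeps the honest exponents within their span and hence preserves (2). A phase with an honest $p$ makes them all equal to $y_p$, and they remain equal afterwards. Let $S_0\le L$ be the common result. If an honest client halted before the switch, all honest exponents are $0$ and remain $0$, so Lemma 4.5 is unaffected.

The clients then run iterations $p=1,\dots,2t+2$ with precision $\lceil S_0/(t+1)\rceil+7$. Note that $2t+2\le n$. In iteration $p$, client $p$ sends $y_p$ to all, and $w_i$ is the received value. This iteration is successful whenever $p$ is honest. At least $t+1$ of the first $2t+1$ clients are honest. Hence some honest client halts in the first $2t+1$ iterations, or $S=0$ after them. In either case, all honest clients halt by iteration $2t+2$.

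The whole execution now takes $O(t+1)$ rounds. The switch is reached only if $t=O(T)$, so the execution also takes $O(T)$ rounds. When the switch is reached, the procedure adds $O(t\log L+L)=O(L)$ bits per coordinate and link. Agreement and validity follow from Lemma 4.5 as before.

Finally, the first three rounds transmit only inputs, medians and order statistics of medians. For $\ell$-bit fixed-point inputs, these numbers fit into $\ell+1$ bits, provided that messages outside the expected format are treated as malformed. □

## 5 Optimality and limitations

The condition $t<n/3$ is necessary in this model [8]. For the other guarantees, we recall the known lower-bound arguments. They apply already for $d=1$.

**Can fewer rounds suffice?** Let $D\ge2\varepsilon$, so that at least one round is needed. Fekete [12, Theorem 15] considers deterministic algorithms with strong validity that decide within $R\le t$ rounds on inputs from $\{0,D\}$. He shows that in some execution, two honest decisions differ by at least $D(\lfloor t/R\rfloor/(n+t))^R$; see also [15, Section 3]. This is at least $D(t/(3Rn))^R$. If $R\le\min\{t,L\}$, then $\varepsilon$-agreement requires
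$$R\log(3Ln/t)\ge\log(D/\varepsilon)=\Omega(L).$$
Since $T\le L$, we obtain $R=\Omega(\min\{t+1,T\})$ in all cases. Theorem 4.9 is thus optimal up to a constant factor, even among algorithms that know $D$ and use unbounded messages.

**Can the communication be subquadratic?** The argument of Dolev and Reischuk [9] rules this out for $t=\Theta(n)$. Consider the two fault-free executions with all inputs $0$ and all inputs $D>\varepsilon$. Suppose some client communicates with at most $t$ others over both executions together. If these clients are Byzantine, they can replay the first execution to it and the second to everyone else, which violates agreement. One of the two executions therefore has at least $n(t+1)/4$ messages.

**Can the output be closer to the median?** Let the inputs be $1,\dots,n$, and let all clients follow the algorithm. A middle client cannot tell whether the $f$ lowest or the $f$ highest clients are Byzantine. The two corresponding honest medians are $f$ ranks apart. Hence no algorithm guarantees a rank error below the $f/2$ of Definition 3.2; compare [19].

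**What remains open?** We do not claim that the number of bits is optimal in $d$, $\ell$ or $L$. The constants in our committee construction are very large, so the improvement is asymptotic, and a practical variant would need much smaller ones. Our guarantees concern a single aggregation step and do not by themselves imply convergence of the trained model.
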